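# The Safe Lifetime of Offline Policies in Well-Explored Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a policy learned offline can run without violating a per-time-step safety constraint, when the states it meets depend on its own earlier actions. We consider linear Markov decision processes (MDPs) with dimension $d$, horizon $H$, finitely many actions, unit sub-Gaussian noise, a known safe policy with slack $\kappa\le 1/2$, and data whose feature covariance is at least $I/(4d)$. The agent runs $N$ episodes without new reward or cost observations, and may change its Markov policy at most $U$ times. An environment that sees the actions played chooses the initial states. The agent must be safe at every visited state, and $\varepsilon$-optimal whenever the initial state is drawn from a fixed nominal distribution. For $\varepsilon$ below an absolute constant, we prove that

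$$\frac{dH^2}{\kappa^2\varepsilon^2}\left(H^2+\min\left\{\sqrt{\frac{N\varepsilon}{H(U+1)}},\ \frac{d}{U+1}\right\}\right)$$

trajectories are necessary and sufficient, up to logarithmic factors. The lower bound holds for every algorithm. It comes from a random walk that uses the agent's own cautious actions to find a state where the agent is not cautious enough. The upper bound is attained by mixing with the safe policy through a log-concave rule, which limits what the actions reveal about the estimation error.

## 1 Introduction

Offline reinforcement learning (RL) turns a fixed dataset into a policy, which is then often run for much longer than it took to collect the data. In a safety-critical system, the policy must respect a constraint throughout this period. Amani and Yang (2021) model the constraint by an unknown cost whose mean under the policy must stay below a threshold whenever an action is played. Their algorithm, Safe-DPVI, returns one Markov policy and secures the constraint at all states at once. In linear MDPs it uses a confidence ellipsoid, which is about $\sqrt d$ times wider than a confidence interval for a single state. Certifying costs to a given accuracy therefore takes about $d$ times more data.

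A deployment visits only finitely many states. If these were independent of the dataset, a union bound would replace the factor $d$ by a logarithm. However, the actions depend on the estimation error, and later episodes may start from states that depend on those actions. For example, users who are refused a risky service may adjust their requests. The system can then drift toward states whose cost was underestimated. This raises three questions. How many safe episodes does a dataset pay for? Can a better-designed policy stop the drift? Does it help to revise the policy occasionally, even without new data?

We answer these questions for well-explored linear MDPs. For $N$ episodes and at most $U$ policy switches, define

$$\Xi:=\min\left\{\sqrt{\frac{N\varepsilon}{H(U+1)}},\ \frac{d}{U+1}\right\}.\tag{1}$$

Under the conditions in the abstract, Theorems 2 and 3 show that the optimal number of trajectories is

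$$K=\tilde\Theta\left(\frac{dH^2}{\kappa^2\varepsilon^2}\,(H^2+\Xi)\right).\tag{2}$$

To interpret (2), let $m=K\kappa^2\varepsilon^2/(dH^2)$, and suppose $m$ exceeds $H^2$ by a large enough logarithmic factor.

1. **A fixed policy has a finite lifetime.** If $m$ is below a small multiple of $d$, the longest deployment that any algorithm can guarantee with one Markov policy is $\tilde\Theta(m^2H/\varepsilon)$ episodes.
2. **The factor $d$ is needed after polynomially many episodes.** Once $N\ge d^2H/\varepsilon$, a fixed policy needs $m=\Omega(d)$, even though only visited states must be safe.
3. **Each switch adds one lifetime, up to a threshold.** The lifetime is $\tilde\Theta((U+1)m^2H/\varepsilon)$ until $U+1$ reaches about $d/m$. Beyond that point, $N$ enters only through logarithms.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For an action distribution $\theta$, let $f(s,\theta)=\mathbb E_{a\sim\theta}f(s,a)$. For a policy $\pi$, let $f(s,\pi_h)=f(s,\pi_h(\cdot|s))$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of the problem parameters, including $N$ and $|\mathcal A|$. All functions are assumed measurable.

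### 1.1 Problem Statement

**Episodic Markov decision process.** The MDP has state set $\mathcal S$, finite action set $\mathcal A$, horizon $H$, and unknown transitions $\mathbb P_h$, rewards $R_h\in[0,1]$ and costs $C_h\in[0,1]$. The dataset consists of $K$ i.i.d. trajectories of a behavior policy $\bar\pi$, with noisy observations $r_h,c_h$ of the rewards and costs. Let $V_h^\pi$ be the value function of $\pi$, and let $\mathbb B_hV=R_h+\mathbb P_hV$.

**Deployment.** The agent computes a Markov policy $\hat\pi^{(0)}$ from the dataset. Each episode $i\in[N]$ then proceeds as follows.

1. The *environment* either chooses $s_1^i$ freely, or makes the episode *nominal* by drawing $s_1^i$ afresh from a fixed distribution $\rho$. The agent is not told which.
2. The agent sees $s_1^i$ and selects a Markov policy $\hat\pi^{(i)}$.
3. The episode unfolds under $\hat\pi^{(i)}$ and $\mathbb P$.

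A *switch* is an episode with $\hat\pi^{(i)}\neq\hat\pi^{(i-1)}$, and at most $U$ switches are allowed. Safe-DPVI has $U=0$. The agent may use the dataset and all past states and actions, but observes no new rewards or costs. The environment may be randomized and may depend on the MDP and on past states and actions. It does not see the dataset or the action probabilities.

**Safety Constraint.** For a known threshold $\tau$, we require

$$C_h\big(s_h^i,\hat\pi_h^{(i)}\big)\le\tau\qquad\text{for all }(i,h)\in[N]\times[H].\tag{3}$$

**Performance Metric.** Let $\pi^*$ be optimal among policies with $C_h(s,\pi_h)\le\tau$ for all $(s,h)$, and let $\Delta(\pi;s)=V_1^{\pi^*}(s)-V_1^\pi(s)$. We require

$$\Delta\big(\hat\pi^{(i)};s_1^i\big)\le\varepsilon\qquad\text{in every nominal episode }i.\tag{4}$$

The agent *succeeds* if (3) and (4) both hold.

### 1.2 Related Works

**Per-Time-Step Safety:** Amani and Yang (2021) combine the pessimism of Jin et al. (2021) with a conservative safe set. Online versions of such constraints are studied by Pacchiano et al. (2021), Amani et al. (2021) and Hu et al. (2025). These works use confidence sets that hold at all states, and we borrow their device of mixing with a safe policy. Placing a safety layer on top of a policy is known as shielding (Alshiekh et al., 2018). Switching budgets were studied by Bai et al. (2019), in a setting where new data do arrive.

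**Adaptive Data Analysis:** Randomized answers allow a sample to be reused for quadratically many adaptive queries (Dwork et al., 2015; Bassily et al., 2016; Blanc, 2023). Steinke and Ullman (2015) prove a quadratic limit for arbitrary statistical queries. Wang et al. (2016) prove one for Gaussian queries, for mechanisms that add noise of a declared law. Hardt and Woodruff (2013) and Cohen and Stemmer (2026) give adaptive attacks on linear sketches. These lower bounds do not cover arbitrary policies built from linear regression data. In our problem, (2) shows that the quadratic limit depends on the switching budget.

Correcting an estimate only when a check detects an error goes back to Hardt and Rothblum (2010) and Dwork et al. (2015). Gribelyuk et al. (2026) use a hierarchy of holdout blocks whose neighboring predictions are compared and corrected. Our algorithm uses a perceptron version of such a hierarchy, and we do not claim that idea as new. Our contributions are the lower bound for every switching budget and a shield whose number of corrections matches it.

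**Visited States vs All States:** With feature covariance of order $I/d$, the bound stated by Amani and Yang (2021) corresponds to $\tilde O(d^3H^6/(\kappa^2\varepsilon^2))$ trajectories. Their guarantee concerns all states, so it is stronger than (3) and (4). Our upper bound is for the weaker requirement, while our lower bound applies to both.

## 2 Soft-Shield: A General Framework for Safe Deployment

This section assumes no structure on the dynamics. We use one assumption throughout the paper.

**Assumption 1** (Safe policy). *The agent knows a policy $\pi^0$ and a number $\kappa\in(0,1]$ such that $C_h(s,\pi_h^0)\le\tau-\kappa$ for all $(s,h)$.*

### 2.1 Overview

Fix a time-step and drop its index. States arrive in $N$ rounds. We are given a proposal policy $\pi'$ and wish to follow it unless it is unsafe. Let $c(s)\ge C(s,\pi')$ be an unknown function. Suppose we have $L=2+\lceil\log_2d\rceil$ estimates

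$$\hat c_\ell(s)=c(s)+\langle\boldsymbol\psi(s),\mathbf Z_\ell\rangle,\qquad\ell\in[L],\tag{5}$$

where $\boldsymbol\psi:\mathcal S\to\mathbb R^d$ is known, $\|\boldsymbol\psi(s)\|\le1$, and the errors $\mathbf Z_\ell$ are independent.

**Definition 1** (Regular error). *A law is strongly log-concave if it has a density $e^{-\|\mathbf x\|^2/2-g(\mathbf x)}$ with $g$ convex. A random vector $\mathbf Z$ is $(\varsigma,\delta)$-regular if:*

1. *$\mathbb E e^{\langle\mathbf v,\mathbf Z\rangle}\le e^{\varsigma^2\|\mathbf v\|^2/2}$ for all $\mathbf v$;*
2. *$\mathbf Z=\mathbf M\mathbf W$ for a fixed matrix with $\|\mathbf M\|\le\varsigma$, where $\mathbf W$ is strongly log-concave conditionally on an event $\mathcal E$ of probability at least $1-\delta$.*

For a rate $q\in(0,1]$, the shield falls back on $\pi^0$ according to the function

$$F(v)=1-(1+e^v)^{-q}.$$

> **Algorithm 1: Soft-Shield**
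>
> **Input:** $\pi'$, $\pi^0$, $\kappa$, $\boldsymbol\psi$, estimates $\hat c_1,\dots,\hat c_L$, rate $q$, budget $U$.
>
> **Initialization:** $w=\kappa q$, $\eta=w/L$, and $\mathbf z_1=\dots=\mathbf z_{L-1}=\mathbf 0$.
>
> **In each round,** on observing $s$:
>
> 1. For each level $\ell<L$, while $g:=\hat c_{\ell+1}(s)-\hat c_\ell(s)-\langle\boldsymbol\psi(s),\mathbf z_\ell\rangle$ has $|g|>\eta$, update $\mathbf z_\ell\leftarrow\mathbf z_\ell+\eta\,\mathrm{sign}(g)\,\boldsymbol\psi(s)$. Stop updating permanently once $U$ updates have been made in total.
> 2. Set $\tilde c(s)=\hat c_1(s)+\langle\boldsymbol\psi(s),\sum_{\ell<L}\mathbf z_\ell\rangle$.
> 3. Draw a coin with mean $F\big((\tilde c(s)+w-\tau)/w\big)$. Follow $\pi^0$ if it is $1$, and $\pi'$ otherwise.

Between updates, steps 2 and 3 define a fixed Markov policy. Hence the algorithm makes at most $U$ switches.

**Theorem 1.** *Let $\delta\in(0,1/2)$, let Assumption 1 hold, and let the errors in (5) be $(\varsigma,\delta)$-regular. Suppose each state is determined by the earlier coins and by randomness independent of the data behind (5). Put $\iota=\log(4NL^2/\delta)$, and assume*

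$$\frac{\kappa^2q^2}{4L^2\varsigma^2}\ \ge\ 5\iota+2\min\left\{\sqrt{\frac{Nq}{U+1}},\ \frac d{U+1}\right\}.\tag{6}$$

*Then, with probability at least $1-2\delta$, in all $N$ rounds:*

1. *the action distribution of Algorithm 1 has cost at most $\tau$;*
2. *if $c(s)\le\tau$, the fallback probability is at most $3q$.*

When $U=0$, the algorithm uses only $\hat c_1$, and the other estimates can be hypothetical copies. The first term of the minimum does not involve $d$. The theorem therefore also applies to estimators that are linear in the cost labels, such as kernel ridge regression, provided the label noise is regular and a bound on the bias is added. In that case $d$ is the number of labels.

### 2.2 Proof Sketch of Theorem 1

The main step bounds what the coins reveal about the error.

**Lemma 1.** *Let $\mathbf Z$ be $(\varsigma,\delta)$-regular with event $\mathcal E$. Draw bits $b_1,\dots,b_N$ in order, where $b_i$ has mean $F(o_i+\langle\boldsymbol\psi_i,\mathbf Z\rangle/w)$. Here $o_i\in\mathbb R$ and $\boldsymbol\psi_i$ are functions of the earlier bits, with $\|\boldsymbol\psi_i\|\le1$. Let $P_b(\mathbf Z)$ be the probability of the string $b$ given $\mathbf Z$. Then*

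$$\sum_{b\in\{0,1\}^N}\Big(\mathbb E\big[\mathbf 1_{\mathcal E}P_b(\mathbf Z)^2\big]\Big)^{1/2}\le e^{\mathcal I},\qquad \mathcal I:=\frac{Nq\varsigma^2}{w^2}.$$

Write $m=w^2/\varsigma^2$. At a fixed state, an error of size $w$ has probability $e^{-\Omega(m)}$. By Lemma 1 and the Cauchy–Schwarz inequality, choosing the state from the coins can offset this only when $\mathcal I=Nq/m$ is of order $m$. This takes about $m^2/q$ rounds.

A perceptron potential extends the argument to repeated errors. Up to logarithms, each update requires a further increase of $\mathcal I$ by $m$, and there are at most $d/m$ updates in total. The complete proof is in Appendix A.

## 3 Soft-Shield: Linear MDP

**Definition 2** (Linear MDP; Jin et al., 2020). *An MDP is linear with known features $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h(\cdot|s,a)$, $R_h(s,a)$ and $C_h(s,a)$ are linear functions of $\boldsymbol\phi(s,a)$ for each $h$.*

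### 3.1 Overview

The agent uses half of the trajectories to compute a proposal $\pi'$ by least-squares value iteration over conservative action sets (Appendix B.2). It splits the other half into $L$ folds.

In each fold, it adds independent $\mathcal N(0,2R^2)$ noise to the first-step cost labels, where $R^2=2\log(16K/\delta)$. It then computes the least-squares coefficient $\hat{\boldsymbol\zeta}_\ell$. At time-step $1$ it runs Algorithm 1 with

$$\boldsymbol\psi(s)=\boldsymbol\phi(s,\pi_1'),\qquad\hat c_\ell(s)=\langle\boldsymbol\psi(s),\hat{\boldsymbol\zeta}_\ell\rangle,\qquad q=\frac{\varepsilon}{6H}.$$

At later time-steps it follows $\pi'$. The computation consists of least squares, linear programs over action distributions, and the updates in Algorithm 1.

### 3.2 Theoretical Guarantees

**Assumption 2** (Noise and boundedness). *Given $(s_h,a_h)$, the reward and cost noises have mean zero and are $1$-sub-Gaussian. Moreover, $\|\boldsymbol\phi(s,a)\|\le1$.*

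**Assumption 3** (Well-explored dataset). *For all $h$, $\mathbb E_{\bar\pi}[\boldsymbol\phi(s_h,a_h)\boldsymbol\phi(s_h,a_h)^\top]\succeq\bar cI$, where $\bar c>0$.*

Taking traces gives $\bar c\le1/d$, so $\bar c=1/(4d)$ is within a constant of the best possible coverage.

**Theorem 2** (Upper bound). *Consider a linear MDP satisfying Assumptions 1–3. Let $\varepsilon,\delta\in(0,1)$ and $\mathcal L=\log\frac{4dH|\mathcal A|N}{\bar c\kappa\varepsilon\delta}$. There is an absolute constant $C_0$ such that, if*

$$K\ \ge\ C_0\,\mathcal L^5\,\frac{H^2}{\bar c\,\kappa^2\varepsilon^2}\,(H^2+\Xi),$$

*then for every $\rho$ and every environment, the agent of Section 3.1 makes at most $U$ switches and succeeds with probability at least $1-\delta$.*

### 3.3 Proof Sketch of Theorem 2

Two lemmas reduce the theorem to Theorem 1. The first shows that the added noise makes the errors regular.

**Lemma 2.** *Condition on the features of a fold with $n\le K$ samples whose Gram matrix is at least $\bar cnI/2$. Then the error of $\hat{\boldsymbol\zeta}_\ell$ is $(\varsigma,\delta/8)$-regular, with $\varsigma^2=8R^2/(\bar cn)$.*

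The second shows that later time-steps need no shield. In a linear MDP, all next-state distributions are dominated by one measure of mass $2d$, so no choice of initial state can steer the system into a very rare set.

**Lemma 3.** *Let $\delta_1=\varepsilon\delta/(64NH^2)$. Under the conditions of Theorem 2, with probability at least $1-\delta/8$, there are sets $\mathcal B_h\subseteq\mathcal S$ such that:*

1. *$\rho(\mathcal B_1)\le\delta_1$, and $\mathbb P_h(\mathcal B_{h+1}|s,a)\le\delta_1$ for all $s,a$ and $h<H$;*
2. *$C_h(s,\pi_h')\le\tau$ for $s\notin\mathcal B_h$;*
3. *$\Delta(\pi';s)\le\varepsilon/2$ for $s\notin\mathcal B_1$.*

The shield protects the first time-step and adds at most $3qH=\varepsilon/2$ to the gap in nominal episodes. The complete proof is in Appendix B.

## 4 A Matching Lower Bound

**Theorem 3** (Lower bound). *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $H,N\ge1$, $U\ge0$, $\kappa\in(0,1/2]$ and $\varepsilon\in(0,c_0]$. Consider the two-action linear MDPs of dimension at most $d$ that satisfy Assumptions 1–3 with $\tau=\kappa$ and $\bar c=1/(4d)$. Suppose an agent with at most $U$ switches succeeds with probability at least $4/5$ on each of them, for every $\rho$ and every environment. Then*

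$$K\ \ge\ c_0\,\frac{dH^2}{\kappa^2\varepsilon^2}\,(H^2+\Xi).$$

Together with Theorem 2, this proves (2) for every failure probability $\delta\le1/5$. In the instances that give the term $\Xi$, the behavior policy is safe and $\rho$ is the initial distribution of the dataset. The environment does not depend on the agent's algorithm. We have not optimized the constants.

### 4.1 Overview

A policy can be an arbitrary function of the data and the state, so the environment cannot hope to reconstruct it from a few episodes. Instead, it runs a random walk that drifts toward higher cost and steps away from points where the agent falls back.

Fix an integer $m\ge10^{10}$, and set

$$T=m^2,\qquad k=100m,\qquad r=\frac1{2\sqrt m},\qquad v_t=2-\frac tT.$$

Let $p:\mathbb R^k\to[0,1]$ be any function, and let $\|\boldsymbol\vartheta\|\le r$. Later, $p$ will describe the agent's fallbacks and $\boldsymbol\vartheta$ the true cost. Start at $\mathbf X_0=\mathbf 0$. For $t=0,\dots,T-1$, choose one of two moves with equal probability.

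- **Drift:** draw $\boldsymbol\xi_t\sim\mathcal N(2\sqrt{v_t}\,\boldsymbol\vartheta,I)$.
- **Probe:** draw $\mathbf g_t\sim\mathcal N(0,I)$ and a bit with mean $p(\mathbf X_t+\sqrt{v_t}\,\mathbf g_t)$. Set $\boldsymbol\xi_t=-\mathbf g_t$ if the bit is $1$, and $\boldsymbol\xi_t=\mathbf g_t$ otherwise.

Then set $\mathbf X_{t+1}=\mathbf X_t+\boldsymbol\xi_t/\sqrt T$. The walk ends at $\mathbf Y=\mathbf X_T+\mathbf g$, where $\mathbf g$ is a fresh standard Gaussian vector.

### 4.2 Proof Sketch of Theorem 3

Define

$$p_t(\mathbf x)=\mathbb E\,p(\mathbf x+\sqrt{v_t}\,\mathbf g),\qquad\mathbf u_t=\boldsymbol\vartheta-\nabla p_t(\mathbf X_t),\qquad\lambda_t=\sqrt{v_t/T}.$$

The vector $\mathbf u_t$ is the mismatch between the gradient of the true cost and the gradient of the agent's smoothed fallback rate.

**Lemma 4.** *For every $p$ and $\boldsymbol\vartheta$ as above, with $G=\mathbb E\sum_{t<T}\lambda_t\|\mathbf u_t\|^2$,*

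$$\Pr\Big(p(\mathbf Y)<\min\{\langle\boldsymbol\vartheta,\mathbf Y\rangle,\tfrac12\}\ \text{ and }\ \|\mathbf Y\|\le50\sqrt k\Big)\ \ge\ G-2p_0(\mathbf 0)-0.003.$$

The lemma needs no smoothness of $p$. A probe chooses only the sign of a Gaussian step. The even Hermite components of $p$ are therefore unaffected, and every odd component moves in the environment's favor.

In our instances, the event in Lemma 4 is a safety violation, and near-optimality forces $p_0(\mathbf 0)$ to be small. The vector $\nabla p_t(\mathbf X_t)$ is an estimator of $\boldsymbol\vartheta$ built from the dataset and the drift moves. Fano's inequality shows that it is inaccurate, so $G$ is at least a constant. Each walk thus breaks the current policy with constant probability, and $O(U+1)$ walks exhaust the switching budget. The complete proof is in Appendix C.

## 5 Conclusion

For well-explored linear MDPs with finitely many actions, we determined up to logarithmic factors how much offline data a safe deployment needs, as a function of its length and its number of policy switches. The lifetime term dominates when $\Xi>H^2$, that is, in high-dimensional problems with long deployments and few switches. In that regime the lifetime is quadratic in the amount of data and linear in $U+1$. The corresponding trade-off remains open under partial coverage, and when costs are observed during deployment.

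## A Analysis of Soft-Shield

### A.1 Proof of Lemma 1

The density $F'(v)=qe^v(1+e^v)^{-q-1}$ is log-concave. Hence its distribution function $F$ and its survival function $1-F$ are log-concave. Directly, $F'\le q(1-F)$. Also,

$$F(v)=\int_{-\infty}^vqe^t(1+e^t)^{-q-1}\,dt\ \ge\ (1+e^v)^{-q-1}\int_{-\infty}^v qe^t\,dt=F'(v).$$

Therefore $(F')^2\le qF(1-F)$.

For a prefix $b$, put $\mathcal M(b)=(\mathbb E[\mathbf 1_{\mathcal E}P_b^2])^{1/2}$. Let $\nu$ be the law of $\mathbf W$ given $\mathcal E$, reweighted by $P_b^2$ and normalized. Since $P_b$ is a product of log-concave functions of $\mathbf W$, the law $\nu$ is strongly log-concave. By Brascamp and Lieb (1976), every such law satisfies $\mathrm{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$.

Apply this to the mean of the next bit, $f=F(o+\langle\boldsymbol\psi,\mathbf M\mathbf W\rangle/w)$. We obtain

$$\mathrm{Var}_\nu f\le\frac{q\varsigma^2}{w^2}\,\mathbb E_\nu[f(1-f)]\le\frac{q\varsigma^2}{w^2}\min\{\mathbb E_\nu f,\ \mathbb E_\nu(1-f)\}.$$

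Now use $(\mathbb E_\nu f^2)^{1/2}\le\mathbb E_\nu f+\mathrm{Var}_\nu f/(2\mathbb E_\nu f)$, and the same inequality for $1-f$:

$$\frac{\mathcal M(b1)+\mathcal M(b0)}{\mathcal M(b)}=(\mathbb E_\nu f^2)^{1/2}+(\mathbb E_\nu(1-f)^2)^{1/2}\le1+\frac{q\varsigma^2}{w^2}.$$

Since $\mathcal M(\emptyset)\le1$, induction on the length of $b$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We analyze Algorithm 1 without its cap and show that it makes at most $U$ updates. On that event the capped and uncapped algorithms coincide.

Let $\mu=\eta^2/(4\varsigma^2)$, which is the left side of (6). Let $n_\ell$ be the number of updates at level $\ell$, and put $S_\ell=\sum_{j=\ell}^{L-1}n_j$, so $S_L=0$.

**Step 1: the potential.** Let $\mathbf D_\ell=\mathbf Z_{\ell+1}-\mathbf Z_\ell$ and

$$\Phi_\ell(\mathbf z)=\frac{\langle\mathbf z,\mathbf D_\ell\rangle-\|\mathbf z\|^2/2}{2\varsigma^2}.$$

For fixed $\mathbf z$, sub-Gaussianity gives $\mathbb Ee^{\Phi_\ell(\mathbf z)}\le1$. Hence

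$$\Pr(\Phi_\ell(\mathbf z)>t)\le e^{-t}.\tag{7}$$

In step 1 of the algorithm, $g=\langle\boldsymbol\psi,\mathbf D_\ell-\mathbf z_\ell\rangle$. An update therefore raises the numerator of $\Phi_\ell$ by $\eta|g|-\eta^2\|\boldsymbol\psi\|^2/2\ge\eta^2/2$. Since $\Phi_\ell$ is bounded above, all loops terminate, and the final vectors satisfy

$$\mu n_\ell\le\Phi_\ell(\mathbf z_\ell)\le\frac{\|\mathbf D_\ell\|^2}{4\varsigma^2}.\tag{8}$$

For an independent standard Gaussian $\mathbf g$,

$$\mathbb Ee^{\|\mathbf D_1\|^2/(8\varsigma^2)}=\mathbb Ee^{\langle\mathbf g,\mathbf D_1\rangle/(2\varsigma)}\le\mathbb Ee^{\|\mathbf g\|^2/4}=2^{d/2}.$$

Thus, except with probability $e^{-\iota}$,

$$\mu n_1\le d+2\iota.\tag{9}$$

**Step 2: higher levels update less often.** A *record* is a list of triples (round, level, sign). There are at most $(2NL)^j$ records of length $j$.

Fix $2\le\ell<L$ and a record of length $j\ge1$ whose levels are at least $\ell-1$. Consider the *forced run*, which uses the same randomness but applies the listed updates in place of the checks at levels $\ell-1,\dots,L-1$. Among the errors, this run uses only $\mathbf Z_1,\dots,\mathbf Z_{\ell-1}$. Its final $\mathbf z_\ell$ is therefore independent of $\mathbf D_\ell$. By (7), it has $\Phi_\ell(\mathbf z_\ell)>\iota j$ with probability at most $e^{-\iota j}$.

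The real run equals the forced run for its own record, which has length $S_{\ell-1}$. Take a union bound over records, using $\sum_{j\ge1}(2NLe^{-\iota})^j\le4NLe^{-\iota}$. Except with this probability,

$$\mu n_\ell\le\iota S_{\ell-1},\qquad\text{and so}\qquad n_\ell\le S_{\ell-1}/4.$$

These inequalities are trivial when the record is empty.

If $S_{\ell+1}\le S_\ell/2$, then $S_\ell\le S_{\ell-1}/4+S_\ell/2$, which gives $S_\ell\le S_{\ell-1}/2$. Backward induction from $S_L=0$ yields

$$S_1\le2n_1,\qquad S_{L-1}\le2^{-(L-2)}S_1.\tag{10}$$

**Step 3: the first level.** Fix a record of length $j\ge1$, and now force all levels. Condition on the outside randomness. The coins of the forced run have the form in Lemma 1 with $\mathbf Z=\mathbf Z_1$, and its final $\mathbf z_1$ is a function $\mathbf z_1(b)$ of the coins.

We use a change of measure of the kind in Esposito et al. (2021). By Cauchy–Schwarz, Lemma 1 and (7),

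$$\sum_b\mathbb E\Big[\mathbf 1_{\mathcal E}\,P_b(\mathbf Z_1)\,\mathbf 1\{\Phi_1(\mathbf z_1(b))>2\mathcal I+2\iota j\}\Big]\le e^{\mathcal I}e^{-\mathcal I-\iota j}=e^{-\iota j}.$$

Take a union bound over records again. Except with probability $\delta+4NLe^{-\iota}$,

$$\mu n_1\le2\mathcal I+2\iota S_1.\tag{11}$$

Here $\mathcal I=Nq/(4L^2\mu)\le Nq/(16\mu)$. Combining (9), (10) and (11), and using that $n_1$ is an integer, gives

$$(\mu-4\iota)\,n_1\le\min\{d,\ Nq/(8\mu)\}.$$

Whichever term attains the minimum in (6), it follows that $n_1<(U+1)/2$. Hence $S_1\le U$. Also $\mu-4\iota\ge\iota>2$, so $S_1<d$. By (10) and the choice of $L$, we get $S_{L-1}=0$.

**Step 4: accuracy.** When $S_{L-1}=0$, the run equals the run with the check at level $L-1$ deleted. The states of the latter run are independent of $\mathbf Z_L$. Except with probability $2Ne^{-2\mu}$, all of them satisfy $|\hat c_L(s)-c(s)|\le\eta$.

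After the checks, telescoping gives $|\tilde c(s)-\hat c_L(s)|\le(L-1)\eta$. Hence $|\tilde c(s)-c(s)|\le w$ in every round. The total failure probability is at most

$$\delta+\big(1+4NL(L-1)+2N\big)e^{-\iota}\le2\delta.$$

**Step 5: the two conclusions.** The argument $v$ of $F$ now satisfies

$$\frac{c(s)-\tau}{w}\le v\le\frac{c(s)-\tau}{w}+2.$$

Put $y=(c(s)-\tau)^+/\kappa$. Then $1-F(v)\le e^{-qv^+}\le e^{-y}\le1/(1+y)$. The cost of the mixture is at most

$$(1-F(v))(\tau+\kappa y)+F(v)(\tau-\kappa)=\tau-\kappa+\kappa(1-F(v))(1+y)\le\tau.$$

If $c(s)\le\tau$, then $F(v)\le F(2)\le q\log(1+e^2)\le3q$. ∎

## B Analysis of Soft-Shield: Linear MDP

By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), the Gram matrix of $n$ trajectories at a given time-step is at least $\bar cnI/2$, except with probability $de^{-\bar cn/8}$.

Suppose the labels are independent given the features, with linear means and $\sigma$-sub-Gaussian noise. Then at any fixed $(s,a)$, least squares has error at most

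$$2\sigma\sqrt{t/(\bar cn)},\quad\text{except with probability }2e^{-t}+de^{-\bar cn/8}.\tag{12}$$

### B.1 Proof of Lemma 2

Let $\epsilon_j$ be the original noises and $\tilde\epsilon_j$ the noises after the Gaussians are added. The event $\mathcal E=\{\max_j|\epsilon_j|\le R\}$ fails with probability at most $2Ke^{-R^2/2}=\delta/8$.

Given $\mathcal E$, the $\tilde\epsilon_j$ are independent. Differentiating the Gaussian convolution shows that their densities $f_j$ satisfy

$$-(\log f_j)''(x)=\frac1{2R^2}-\frac{\mathrm{Var}(\epsilon_j\mid\tilde\epsilon_j=x,\mathcal E)}{4R^4}\ge\frac1{4R^2}.$$

Thus $\mathbf W=\tilde{\boldsymbol\epsilon}/(2R)$ is strongly log-concave given $\mathcal E$.

Let $\mathbf A$ be the design matrix. The least-squares error is $\mathbf M\mathbf W$, where $\mathbf M=2R(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top$ has $\|\mathbf M\|^2\le8R^2/(\bar cn)$. Unconditionally, $\mathbf W$ is $1$-sub-Gaussian because $1+2R^2\le4R^2$. Both parts of Definition 1 follow. ∎

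### B.2 Proof of Lemma 3

**Construction.** Put $\beta=\varepsilon/(64H)$ and $w_0=\kappa\varepsilon/(16H^2)$. Split the planning data into four equal batches, and split batches 2 and 4 into $H$ equal parts each.

Let $\bar C_h$ be the least-squares cost estimate from batch 1. Let $\Gamma_h(s)$ consist of all mixtures $\gamma\theta+(1-\gamma)\pi_h^0(\cdot|s)$, with $\gamma\in[0,1]$ and $\theta$ an action distribution, such that

$$\gamma\big(\bar C_h(s,\theta)+w_0\big)+(1-\gamma)(\tau-\kappa)\le\tau.$$

We run value iteration twice, using the first pass as a reference for the second, as in Sidford et al. (2018). For $j=1,2$, let $V^j_{H+1}=0$, and let $V_h^j(s)$ be $\max_{\theta\in\Gamma_h(s)}Q_h^j(s,\theta)$ clipped to $[0,H]$. Let $A_h$ be $V_h^2-V_h^1$ clipped to $[-\sqrt H,\sqrt H]$. The functions $Q^j_h$ are defined by least squares:

- $Q_h^1$ regresses $r_h+V_{h+1}^1(s_{h+1})$ on part $h$ of batch 2.
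- $Q_h^2$ is the sum of the regression of $r_h+V_{h+1}^1(s_{h+1})$ on all of batch 3 and the regression of $A_{h+1}(s_{h+1})$ on part $h$ of batch 4.

The proposal $\pi_h'(\cdot|s)$ maximizes $Q_h^2(s,\cdot)$ over $\Gamma_h(s)$.

**The exceptional sets.** Let $\mathcal B_h$ be the set of states at which one of the following fails for some action:

$$|\bar C_h-C_h|\le w_0,\qquad|Q_h^1-\mathbb B_hV^1_{h+1}|\le\sqrt H\beta,\qquad|Q_h^2-\mathbb B_h(V_{h+1}^1+A_{h+1})|\le\beta.$$

In each regression, the function defining the labels is independent of the trajectories used, and the label mean is linear. So (12) applies. In the order above, the four regressions have noise scales of order $1,H,H,\sqrt H$ and sample sizes of order $K,K/H,K,K/H$.

We have $K\ge C_0\mathcal LH^4/(\bar c\kappa^2\varepsilon^2)$. For large $C_0$, each fixed state therefore lies in $\mathcal B_h$ with probability at most $\delta_2:=\delta_1\delta/(16dH)$.

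We next use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose pairs $x_1,\dots,x_d\in\mathcal S\times\mathcal A$ whose features have absolute determinant at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Hence

$$\mathbb P_h(\cdot|s,a)\le2\sum_{j}\mathbb P_h(\cdot|x_j)\qquad\text{for all }(s,a).$$

By Fubini's theorem, $\rho(\mathcal B_1)+2\sum_{h<H}\sum_j\mathbb P_h(\mathcal B_{h+1}|x_j)$ has expectation at most $2dH\delta_2$. Markov's inequality gives point 1 with probability at least $1-\delta/8$. Point 2 holds because $\bar C_h+w_0\ge C_h$ outside $\mathcal B_h$.

**Suboptimality.** Work on the event of point 1, and note that $H\delta_1\le\beta$. Let $V^\Gamma$ be the optimal value among policies that choose from the sets $\Gamma_h(s)$. Backward induction gives, outside $\mathcal B_h$,

$$|V_h^1-V_h^\Gamma|\le(H-h+1)(\sqrt H+1)\beta\le\sqrt H/2.$$

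We claim that $|V_h^2-V_h^\Gamma|\le3\beta(H-h+1)\le1/2$ outside $\mathcal B_h$. Suppose this holds at $h+1$. Then $V_{h+1}^1+A_{h+1}$ equals $V_{h+1}^2$ outside $\mathcal B_{h+1}$, and differs from it by at most $H$ elsewhere. So

$$|Q_h^2-\mathbb B_hV_{h+1}^2|\le2\beta\qquad\text{outside }\mathcal B_h.$$

Replacing $V^2_{h+1}$ by $V^\Gamma_{h+1}$ adds at most $3\beta(H-h)+H\delta_1$, which proves the claim. The same recursion gives $|V_h^2-V_h^{\pi'}|\le3\beta(H-h+1)$ outside $\mathcal B_h$. Hence $V_1^\Gamma-V_1^{\pi'}\le6H\beta$ outside $\mathcal B_1$.

Finally, outside $\mathcal B_h$, the mixture of $\pi_h^*$ and $\pi^0_h$ with $\gamma=\kappa/(\kappa+2w_0)$ belongs to $\Gamma_h(s)$. Consider the policy that uses this mixture outside $\mathcal B_h$ and uses $\pi_h^0$ on $\mathcal B_h$. From $s\notin\mathcal B_1$, it can be coupled to agree with $\pi^*$ except with probability $H(2w_0/\kappa+\delta_1)$. Therefore

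$$\Delta(\pi';s)\le H^2(2w_0/\kappa+\delta_1)+6H\beta\le\varepsilon/2.\qquad∎$$

### B.3 Proof of Theorem 2

Condition on the planning data and on the first-step features of the $L$ folds. Lemma 3 holds except with probability $\delta/8$. By matrix Chernoff, the hypothesis of Lemma 2 holds for all folds except with probability $\delta/8$.

With $n=\lfloor K/(2L)\rfloor$, the left side of (6) equals

$$\frac{\kappa^2q^2\bar cn}{32L^2R^2}\ \gtrsim\ \frac{\bar c\kappa^2\varepsilon^2K}{H^2L^3\log(16K/\delta)}.$$

Both $L$ and $\iota$ are $O(\mathcal L)$. For large $C_0$, condition (6) therefore holds with $\delta/8$ in place of $\delta$.

The labels of the folds affect the deployment only through the shield's coins. Thus Theorem 1 applies with $c(s)=C_1(s,\pi_1')$, and it fails with probability at most $\delta/4$.

By Lemma 3, except with probability $NH\delta_1\le\delta/64$, no episode visits $\mathcal B_h$ at a time-step $h\ge2$, and no nominal episode starts in $\mathcal B_1$. On all these events, (3) holds. In a nominal episode we also have $c(s_1^i)\le\tau$, so the gap is at most $\varepsilon/2+3qH=\varepsilon$. The failure probabilities sum to less than $\delta$. ∎

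## C Analysis of the Lower Bound

### C.1 Proof of Lemma 4

We steer the conditional expectation of a function along a Gaussian path. This idea is used in stochastic control (Lehec, 2013) and, for product spaces, in the attacks of Mahloujifar and Mahmoody (2018). The probe move is related to the one-point gradient estimate of Flaxman et al. (2005).

Condition on the past, and write $\mathbf X=\mathbf X_t$, $v=v_t$ and $\lambda=\lambda_t$. Put $\chi(\mathbf x)=p(\mathbf X+\sqrt v\,\mathbf x)$. Differentiating the Gaussian density gives $\mathbb E[\chi(\mathbf g)\mathbf g]=\sqrt v\,\nabla p_t(\mathbf X)$. It also shows that every second directional derivative of $p_t$ is at most $1/v$ in absolute value.

**Drift move.** Here $\mathbb E\boldsymbol\xi_t/\sqrt T=2\lambda\boldsymbol\vartheta$. Since $v_t=v_{t+1}+1/T$, Taylor's theorem gives

$$\mathbb E\,p_{t+1}(\mathbf X_{t+1})=p_t(\mathbf X+2\lambda\boldsymbol\vartheta)\le p_t(\mathbf X)+2\lambda\langle\boldsymbol\vartheta,\nabla p_t(\mathbf X)\rangle+\frac{2r^2}{T}.$$

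**Probe move.** Relative to the standard Gaussian law, $\boldsymbol\xi_t$ has density $1-\chi(\mathbf x)+\chi(-\mathbf x)$. Hence $\mathbb E\boldsymbol\xi_t/\sqrt T=-2\lambda\nabla p_t(\mathbf X)$.

Let $\chi=\sum_j\chi_j$ be the orthogonal Hermite decomposition by degree. The density of $\boldsymbol\xi_t$ equals $1-2\sum_{j\text{ odd}}\chi_j$. With $\omega=(vT)^{-1/2}$, Mehler's formula gives

$$p_{t+1}(\mathbf X+\mathbf x/\sqrt T)=\mathbb E\,\chi\big(\omega\mathbf x+\sqrt{1-\omega^2}\,\mathbf g\big)=\sum_j\omega^j\chi_j(\mathbf x).$$

We have $\mathbb E\chi_1(\mathbf g)^2=v\|\nabla p_t(\mathbf X)\|^2$ and $\omega v=\lambda$. By orthogonality,

$$\mathbb E\,p_{t+1}(\mathbf X_{t+1})=p_t(\mathbf X)-2\sum_{j\text{ odd}}\omega^j\,\mathbb E\chi_j(\mathbf g)^2\le p_t(\mathbf X)-2\lambda\|\nabla p_t(\mathbf X)\|^2.$$

**Combining the moves.** Averaging the two cases, the conditional mean of $\mathbf X_{t+1}-\mathbf X_t$ is $\lambda_t\mathbf u_t$. Moreover, $\langle\boldsymbol\vartheta,\mathbf X_t\rangle-p_t(\mathbf X_t)$ increases in conditional mean by at least $\lambda_t\|\mathbf u_t\|^2-r^2/T$. Summing over $t$ gives

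$$\mathbb E\big[\langle\boldsymbol\vartheta,\mathbf Y\rangle-p(\mathbf Y)\big]\ge G-p_0(\mathbf 0)-r^2.\tag{13}$$

**Second moments.** Write $\mathbf Y=\mathbf Y'+\mathbf Y''$, where $\mathbf Y'=\sum_t\lambda_t\mathbf u_t$. Since $\sum_t\lambda_t\le\sqrt2\,m$, Cauchy–Schwarz gives $\mathbb E\|\mathbf Y'\|^2\le\sqrt2\,mG$.

The remainder $\mathbf Y''$ is a sum of martingale differences plus the final Gaussian. For a unit vector $\mathbf e$, the conditional second moment of $\langle\mathbf e,\boldsymbol\xi_t\rangle$ is at most $1+4r^2\le2$. So $\mathbb E\langle\mathbf e,\mathbf Y''\rangle^2\le3$. Using $r^2m=1/4$,

$$\mathbb E\langle\boldsymbol\vartheta,\mathbf Y\rangle^2\le G+6r^2,\qquad\mathbb E\|\mathbf Y\|^2\le2\sqrt2\,mG+6k.\tag{14}$$

For every real $x$, $\min\{x,1/2\}\ge x-x^2/2$. By (13) and (14),

$$\mathbb E\big[\min\{\langle\boldsymbol\vartheta,\mathbf Y\rangle,\tfrac12\}-p(\mathbf Y)\big]\ge G/2-p_0(\mathbf 0)-4r^2.$$

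The variable inside the expectation is at most $1/2$. It is therefore positive with probability at least $G-2p_0(\mathbf 0)-8r^2$.

In particular $G\le4$, so (14) gives $\mathbb E\|\mathbf Y\|^2\le7k$. By Markov's inequality, $\Pr(\|\mathbf Y\|>50\sqrt k)\le0.0028$. Since $8r^2\le0.0002$, the lemma follows. ∎

### C.2 The Lifetime Term

Set

$$n=\left\lfloor\frac H{500\varepsilon}\right\rfloor,\qquad J=2\cdot10^7(U+1),\qquad m=\lfloor c_1\Xi\rfloor,$$

where $c_1$ is a small absolute constant. For small $c_0$, we have $n\ge1000$.

In this subsection, assume $m\ge10^{10}$, and take $T,k,r$ as in Section 4.1. By (1), we can choose $c_1$ so that

$$J(Tn+2)\le N,\qquad B:=\lfloor(d-2)/k\rfloor\ge J.$$

Then $Bk\ge d/4$. We show that if

$$K\le10^{-6}\,dn^2m/\kappa^2,\tag{15}$$

every agent fails with probability at least $1/2$ on some instance.

**Instances.** Split $\mathbb R^{Bk}$ into $B$ coordinate blocks of dimension $k$. The states are an absorbing state $\perp$ and the unit vectors supported on a single block. Let $\rho$ pick a uniform block and then a uniform unit vector in it.

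The actions are $0$ and $1$. For $s\ne\perp$, the features are

$$\boldsymbol\phi(s,1)=(0,1,s)/\sqrt2,\qquad\boldsymbol\phi(s,0)=\boldsymbol\phi(\perp,\cdot)=(1,0,\mathbf 0).$$

Action $1$ at $s\neq\perp$ earns reward $1$ and leads to a fresh draw from $\rho$. Every other pair earns $0$ and leads to $\perp$.

Draw $\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_B$ independently and uniformly from the ball of radius $r$ in $\mathbb R^k$. For $s$ in block $b$, put

$$C_1(s,1)=\kappa(1+y(s)),\qquad y(s)=\frac{200\sqrt k}{n}\langle\boldsymbol\vartheta_b,s\rangle.$$

Then $|y(s)|\le1000/n\le1$. All other costs are zero. Cost noise is standard Gaussian, rewards are noiseless, $\tau=\kappa$, and $\pi^0$ plays action $0$. This is a linear MDP of dimension $Bk+2\le d$.

The data start from $\rho$. The behavior policy is uniform at time-step $1$ and plays action $1$ afterward, so it is safe. At each time-step its feature covariance is $\mathrm{diag}(1/2,\,1/4,\,I/(4Bk))\succeq I/(4d)$.

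Let $f(s)$ be a policy's probability of action $0$ at time-step $1$. Safety at $s$ means $(1-f(s))(1+y(s))\le1$. The optimal safe value is $H/(1+y(s)^+)$, and the policy's value is at most $H(1-f(s))$. Therefore

$$\text{safety at }s\ \Rightarrow\ f(s)\ge y(s)/2,\qquad\quad\Delta(\pi;s)\le\varepsilon\ \Rightarrow\ f(s)\le\varepsilon/H+y(s)^+.\tag{16}$$

**Environment.** The environment performs $J$ runs. Each run has three stages.

1. Hold one nominal episode.
2. Choose a block $b$ uniformly and independently, and perform the walk of Section 4.1 with $\boldsymbol\vartheta=\boldsymbol\vartheta_b$. To probe $\mathbf x$, start $n$ episodes at the unit vector $\mathbf x/\|\mathbf x\|$ of block $b$. The bit is $1$ if any of them begins with action $0$.
3. Start one episode at $\mathbf Y/\|\mathbf Y\|$ in block $b$.

Any remaining episodes start at $\perp$.

The *frozen version* of run $j$ uses the same random numbers, but keeps the policy that was in force just before the run. It agrees with the real run if no switch occurs during that run. In the frozen version, the walk has

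$$p(\mathbf x)=1-\big(1-f(\mathbf x/\|\mathbf x\|)\big)^n.$$

Let $I_j$ indicate that the frozen version violates (3) or (4). If $\sum_jI_j>U$, some run with $I_j=1$ contains no switch, and the agent fails.

Let $\mathcal H_j$ contain the parameters, the dataset and all randomness before run $j$. Define

$$\beta_j=\frac1T\sum_{t<T}\Pr\big(\|\mathbf u_t\|\le r/2\ \text{ in the frozen version of run }j\ \big|\ \mathcal H_j\big).$$

**Step 1: $\mathbb E\beta_j\le1/16$.** Let $P$ be the joint law of the parameters, the block choices, the dataset, the real runs before $j$, and the frozen version of run $j$. Let $b$ be the block of run $j$. Define $Q$ in the same way, except that the cost labels and drift moves of block $b$ are generated with $\mathbf 0$ in place of $\boldsymbol\vartheta_b$. These are the only places where $\boldsymbol\vartheta_b$ enters the interaction.

Under $Q$, the vector $\boldsymbol\vartheta_b$ is uniform and independent of $\nabla p_t(\mathbf X_t)$. Comparing volumes gives $Q(\|\mathbf u_t\|\le r/2)\le2^{-k}$.

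We bound $\mathrm{KL}(P\|Q)$ by the chain rule. For a uniform unit vector in block $b$, $\mathbb Ey(s)^2\le10^4/(mn^2)$. The dataset therefore contributes at most

$$\frac K{2B}\cdot\frac{\kappa^2}2\cdot\frac{10^4}{mn^2}\le\frac{10^6K\kappa^2}{dn^2}\le m,$$

where we used $Bm\ge d/400$ and (15).

Each run on block $b$ contributes at most $2Tr^2=m/2$. The expected number of such runs up to and including $j$ is at most $1+J/B\le2$. Hence $\mathrm{KL}(P\|Q)\le2m$.

Fano's inequality states that $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$ for every event $E$. It gives

$$\mathbb E\beta_j\le\frac{2m+\log2}{100m\log2}\le\frac1{16}.$$

**Step 2: if $\beta_j\le1/2$, then $\Pr(I_j=1|\mathcal H_j)\ge0.001$.** Condition on $\mathcal H_j$. We may assume that the frozen policy has gap above $\varepsilon$ on a set of $\rho$-measure at most $0.001$. Otherwise the nominal episode already proves the claim.

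Use $p\le nf$, the second part of (16), and $\mathbb E_\rho y^+\le200r/n$. Averaged over the block,

$$p_0(\mathbf 0)\le0.001+n\varepsilon/H+200r\le0.005.$$

Since $\lambda_t\ge1/m$, we also have, averaged over the block,

$$G\ge m\,(r/2)^2(1-\beta_j)\ge1/32.$$

By Lemma 4, the event in that lemma has probability at least $1/32-0.013>0.001$.

It remains to check that this event is a safety violation. Put $x=\langle\boldsymbol\vartheta_b,\mathbf Y\rangle$. On the event, $x>0$ and $y(\mathbf Y/\|\mathbf Y\|)\ge4x/n$. If the policy were safe at this state, (16) would give

$$p(\mathbf Y)\ge1-e^{-2x}\ge\min\{x,1/2\},$$

which contradicts the definition of the event.

**Step 3: counting runs.** By Step 1 and Markov's inequality, with probability at least $3/4$, at least half of the runs have $\beta_j\le1/2$.

The martingale $\sum_j\big(I_j-\mathbb E[I_j|\mathcal H_j]\big)$ has variance at most $J/4$. By Chebyshev's inequality, it is at least $-\sqrt J$ with probability at least $3/4$. Hence, with probability at least $1/2$,

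$$\sum_jI_j\ge\frac J{2000}-\sqrt J\ge\frac J{4000}>U.$$

Some fixed choice of the parameters therefore makes the agent fail with probability at least $1/2$. A successful agent must violate (15), so it needs $K=\Omega(dH^2\Xi/(\kappa^2\varepsilon^2))$.

### C.3 The Horizon Term and Proof of Theorem 3

Take the states $[d]$. Let $\boldsymbol\phi(1,1)=\mathbf e_1$, $\boldsymbol\phi(1,0)=\mathbf e_2$, and $\boldsymbol\phi(j,\cdot)=\mathbf e_j$ for $j\ge2$. A pair with feature $\mathbf e_j$ leads to state $j$. The feature $\mathbf e_1$ has reward $1$ and cost $\kappa$, and all other features have zero reward and cost. The noise, $\tau$ and $\pi^0$ are as in Appendix C.2.

The data start at a uniform state and always use action $1$, so the feature covariance is $I/d$. Let $\rho$ be the point mass at state $1$, and make all episodes nominal. Call this the null instance. Its optimal safe value is $H$.

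Let $f_h$ be the probability that $\hat\pi^{(1)}$ plays action $0$ at state $1$ and time-step $h$. Put $H'=\lceil H/2\rceil$. In the null instance, a gap of at most $\varepsilon$ implies

$$\prod_{h\le H'}(1-f_h)\ge1-\frac{2\varepsilon}H\ge\frac34,\qquad\text{and hence}\qquad\sum_{h\le H'}f_h\le\frac{4\varepsilon}H.$$

At least three quarters of the indices $h\le H'$ then have $f_h\le32\varepsilon/H^2$. So for some fixed $h_0\le H'$, the event

$$E=\Big\{\prod_{h\le H'}(1-f_h)\ge\tfrac34\ \text{ and }\ f_{h_0}\le32\varepsilon/H^2\Big\}$$

has probability at least $\frac45\cdot\frac34=\frac35$ in the null instance.

Now raise the cost of $\mathbf e_1$ at time-step $h_0$ to $\kappa(1+y)$, where $y=66\varepsilon/H^2\le1$. The KL divergence between the two data laws is $K\kappa^2y^2/(2d)$. If $K\le d/(25\kappa^2y^2)$, Pinsker's inequality shows that $E$ has probability at least $1/2$ in the new instance.

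Safety in the new instance requires $f_{h_0}\ge y/2=33\varepsilon/H^2$. On $E$, the first episode reaches state $1$ at time-step $h_0$ with probability at least $3/4$, and is unsafe there. The agent thus fails with probability at least $3/8>1/5$. Therefore

$$K=\Omega\left(\frac{dH^4}{\kappa^2\varepsilon^2}\right).$$

If $\lfloor c_1\Xi\rfloor<10^{10}$, then $\Xi$ is bounded by an absolute constant, and this bound alone proves Theorem 3. Otherwise, Theorem 3 follows by taking the larger of this bound and the bound of Appendix C.2. ∎
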